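# Complexity of Default Logics with Arbitrary Polynomial-Time Preference Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Priorities are often added to Reiter's default logic by comparing extensions and discarding those that are beaten. In this article we analyze all comparison rules that are polynomial-time strict partial orders on the subsets of a designated list of defaults. The decisive quantity is the *cover number*, the least number of extensions that together beat every beaten extension. Given an oracle for Reiter's logic, cautious reasoning takes expected time polynomial in the input size and the cover number. The priorities can be compiled away within the same bound on size. Conversely, any theory with a large cover number can be turned into hard instances, and exponential growth of the cover number makes reasoning $\Pi_3^p$-complete under nonuniform reductions. Assuming an exponential circuit lower bound for $\Pi_3^p$, both upper bounds are optimal up to polynomials for every rule. We also show, without hypotheses or nonuniformity, that every rule that is a total order makes reasoning $\Delta_3^p$-complete.

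## 1. Introduction

A default theory (Reiter, 1980) usually has several extensions, one for each way of settling the conflicts among its defaults. Priorities say that some of these ways are better than others. They can be used to control the construction of an extension (Brewka, 1994; Baader & Hollunder, 1995), or to compare finished extensions. The second approach leaves much freedom. One may compare lexicographically, count applied defaults, add weights, combine several scales, or use any other rule that suits the application.

Rintanen (1998) showed that comparison can be expensive. Cautious reasoning in Reiter's logic is $\Pi_2^p$-complete (Gottlob, 1992), and the two procedural logics stay on that level. Lexicographic comparison with total priorities is $\Delta_3^p$-complete. His aim was to find out which prioritized logics can be reduced to which others, because this determines whether existing theorem provers can be reused.

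Results of this kind, like those for circumscription and prioritized belief bases (Eiter & Gottlob, 1993; Cayrol, Lagasquie-Schiex, & Schiex, 1998), rely on the definition of the particular rule. We ask two questions about rules in general. For which rules can prioritized reasoning be done efficiently with the help of a reasoner for Reiter's logic? For which rules can the priorities be replaced by polynomially many ordinary defaults?

We assume only that the rule is a strict partial order, that it depends on which of certain designated defaults are applied, and that one comparison takes polynomial time. Theories may also contain defaults that take no part in the comparison. No symmetry, monotonicity or syntactic form is assumed.

Both questions are answered by one quantity. A *cover* is a set of extensions that beats every extension that is beaten at all, and the *cover number* of a theory is the size of its smallest cover. Small covers give fast reasoning and small translations. Our main result is a converse. From any theory with cover number $c$ and size $s$ we obtain theories of polynomial size, with the same priorities, that define prescribed $\Pi_2^p$ properties of about $\frac12\log_2(c/s)$ bits. The construction is nonuniform. Its difficulty is that nothing is known about the rule, and a smallest cover may have no short description. We get around this by showing that a suitable pseudorandom set of extensions already has many irreplaceable members.

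It follows that every rule with exponentially growing cover numbers is $\Pi_3^p$-complete under nonuniform reductions. Under a hypothesis saying that the outermost quantifier of $\Pi_3^p$ requires exponential circuits, we get matching bounds, up to polynomials, for all rates of growth. A single procedure is then optimal for every rule. Moreover, efficient reasoning with an oracle, translations of polynomial size, and covers of polynomial size are then equivalent. The results hold one level lower for syntactically restricted theories.

We continue with rules that are total orders, for which the cover number is at most one. All of them make reasoning $\Delta_3^p$-complete under ordinary many-one reductions. The cost that Rintanen found for lexicographic comparison is therefore shared by every polynomial-time total order.

## 2. Preliminaries on Computational Complexity

We use the classes $\Sigma_i^p$, $\Pi_i^p$ and $\Delta_i^p$ of the polynomial hierarchy. The class $\mathrm{ZPP}^{\Sigma_i^p}$ consists of the problems solved without error in expected polynomial time by a randomized machine with a $\Sigma_i^p$ oracle. Such an oracle can also find a member of a nonempty $\Sigma_i^p$ set of strings of a given length, one bit at a time.

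A *$\Sigma_1$-formula* has the form $\exists w\,F$ with $F$ in conjunctive normal form. A *$\Sigma_2$-formula* has the form $\exists w\forall u\,F$ with $F$ propositional. Both may have free variables. For inputs of a given length, a $\Sigma_i^p$ predicate can be converted to a $\Sigma_i$-formula in polynomial time.

A *nonuniform reduction* is a polynomial-time many-one reduction that receives an advice string of polynomial length, depending only on the length of the input. If $\Pi_i^p\subseteq\Sigma_i^p/\mathrm{poly}$ for some $i\ge1$, then the polynomial hierarchy collapses (Yap, 1983). A *$\Sigma_i^p$-oracle circuit* is a Boolean circuit with additional gates that evaluate closed $\Sigma_i$-formulae. The size of a circuit is its number of wires.

The following hypothesis is used only where it is explicitly mentioned.

**Definition 2.1** *For $i\in\{1,2\}$, Hypothesis $\mathrm{E}_i$ states that there are $\varepsilon>0$ and $\Sigma_i$-formulae $\psi_k(v,x)$ of size polynomial in $k$, where $v$ and $x$ consist of $k$ variables each, with the following property. For all large $k$, every $\Sigma_i^p$-oracle circuit that computes $v\mapsto\forall x\,\psi_k(v,x)$ has size at least $2^{\varepsilon k}$.*

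Trying all $x$ takes $2^k$ oracle calls. The hypothesis says that this cannot always be improved by more than a polynomial. It is a nonuniform analogue of the exponential time hypothesis (Impagliazzo & Paturi, 2001).

We also use the fact that a random affine map $h:\{0,1\}^n\to\{0,1\}^j$ over $\mathrm{GF}(2)$ has uniform and pairwise independent values.

## 3. Preliminaries on Default Logic

A *default theory* $\langle D,W\rangle$ consists of a finite set $W$ of propositional formulae and a finite set $D$ of defaults $\alpha{:}\beta_1,\dots,\beta_m/\gamma$. Here $\alpha$ is the prerequisite, the $\beta_j$ are the justifications, and $\gamma$ is the conclusion. A theory is *normal* if all its defaults have the form $\alpha{:}\beta/\beta$.

**Definition 3.1 (Reiter, 1980)** *For a set $E$ of formulae, let $\Gamma(E)$ be the least deductively closed superset of $W$ that contains $\gamma$ whenever it contains $\alpha$, for every $\alpha{:}\beta_1,\dots,\beta_m/\gamma\in D$ such that no $\neg\beta_j$ is in $E$. The set $E$ is an* extension *if $\Gamma(E)=E$.*

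The *cautious consequences* of a theory are the formulae that belong to all its extensions. Deciding cautious consequence is $\Pi_2^p$-complete (Gottlob, 1992), so a reasoner for Reiter's logic amounts to a $\Sigma_2^p$ oracle.

A default is *applied* in $E$ if $E$ contains its prerequisite and the negation of none of its justifications. We designate a list $\delta_1,\dots,\delta_n$ of members of $D$ as the *ranked* defaults. The *profile* of $E$ is the vector $a\in\{0,1\}^n$ with $a_j=1$ exactly when $\delta_j$ is applied in $E$. The next two lemmas determine which sets of profiles occur.

**Lemma 3.2** *Testing whether a theory has an extension with profile $a$ is in $\Sigma_2^p$. So is testing whether it has such an extension that omits a given formula.*

*Proof:* An extension is the deductive closure of $W$ and the conclusions of its applied defaults (Reiter, 1980). Guess these defaults. The fixpoint condition, the profile and the omission can then be checked with polynomially many propositional consequence tests. □

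**Lemma 3.3** *Let $\chi(a,t)$ be a $\Sigma_2$-formula with free variables $a_1,\dots,a_n,t_1,\dots,t_m$. A theory $\langle D,\emptyset\rangle$ with $n$ ranked defaults and the following properties can be constructed in polynomial time.*

1. *Every extension contains exactly one of $t_j$ and $\neg t_j$, for each $j$.*
2. *The pairs formed by the profile of an extension and the values it gives to $t$ are exactly the solutions of $\chi$.*

*If one solution of $\chi$ is supplied, the theory can be made normal.*

*Proof:* Let $\chi=\exists w\forall u\,F$. A prime denotes the renaming of $a,t$ to new variables $a',t'$. With new atoms $ok,r_1,\dots,r_n$, take the defaults

$$\frac{\top:l}{l}\ \ (l\text{ a literal over }a',t',w),\qquad \frac{F':ok}{ok},\qquad \frac{\top:\neg ok}{ok},$$

$$\frac{ok\wedge l':l}{l}\ \ (l\text{ a literal over }a,t),\qquad \delta_j=\frac{a_j:r_j}{r_j}\ \ (1\le j\le n).$$

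All extensions are consistent, because $W$ is empty and every default has a justification. Each extension contains a complete assignment to $a',t',w$, and no conclusion mentions $u$. Hence it contains $F'$ exactly when this assignment satisfies $\forall u\,F'$.

The default $\top{:}\neg ok/ok$ forces $ok$ into every extension and is then blocked. So $ok$ must be derived by $F'{:}ok/ok$. The extensions therefore correspond one-to-one to the assignments that satisfy $\forall u\,F'$. The remaining defaults copy $a',t'$ to $a,t$, and $\delta_j$ is applied exactly when $a_j$ holds.

For a normal theory, replace $\top{:}\neg ok/ok$ by $\top{:}\neg ok/\neg ok$, and add $\neg ok{:}l/l$ for each literal $l$ of the supplied solution. The extensions that contain $ok$ are unchanged. All others contain $\neg ok$ and reproduce the supplied solution. □

## 4. Prioritized Default Logics with Arbitrary Criteria

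**Definition 4.1 (Criterion)** *A* criterion *assigns to every $n\geq 1$ and every string $\pi$ a strict partial order $\succ_{n,\pi}$ on $\{0,1\}^n$, such that $a\succ_{n,\pi}b$ is decidable in time polynomial in $n+|\pi|$. We omit the subscripts, and say that $a$* beats *$b$ if $a\succ b$.*

The string $\pi$ holds the priority information, for example an ordering of the ranked defaults or a table of weights.

**Definition 4.2 (Preferredness)** *A* prioritized theory *$\Delta$ consists of a default theory, a list of $n$ ranked defaults, and a string $\pi$. Its* size *is the length of its binary encoding. An extension is* preferred *if its profile is not beaten by the profile of any extension. We write $\Delta\models^{\succ}\phi$ if $\phi$ belongs to all preferred extensions.*

The criterion is fixed, and $\Delta$ and $\phi$ form the input. By Lemma 3.2, testing $\models^\succ$ is in $\Pi_3^p$: for the complement, guess the profile of an extension that omits $\phi$ and check that no profile beats it.

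**Definition 4.3 (Cover)** *Let $S$ be the set of profiles of the extensions of $\Delta$. For $R\subseteq S$, let*
$$N(R)=\{b\in S\mid a\succ b\text{ for some }a\in R\}.$$
*A* cover *is a set $C\subseteq S$ with $N(C)=N(S)$. The* cover number *$\kappa(\Delta)$ is the least size of a cover. The function $\kappa(s)$ is the maximum of $1$ and the cover numbers of all theories of size at most $s$.*

**Example 4.1** For lexicographic comparison with total priorities, the best profile is a cover by itself. The same holds if $a\succ b$ means that the total weight of $a$ exceeds that of $b$ by more than a given nonnegative margin. In both cases $\kappa(s)=1$, although the second criterion allows exponentially many preferred profiles. □

**Example 4.2** Let $a\succ b$ mean that $a$ applies a proper superset of the ranked defaults applied by $b$. Take the defaults $\top{:}l/l$ for all literals over $x_1,\dots,x_m,y$, and rank all except $\top{:}\neg y/\neg y$. An extension with $\neg y$ is beaten only by the one that has $y$ and the same values of the $x_j$. The cover number is $2^m$. □

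**Example 4.3** For $n\geq2$, divide the ranked defaults into $d=\lfloor\log_2n\rfloor$ groups of nearly equal size. Let $a\succ b$ if $a$ applies at least as many defaults as $b$ in every group, and more in some group. One profile for each vector of counts gives a cover, so $\kappa(\Delta)\le(n+1)^d$.

For a lower bound, form $\lfloor(d-1)/2\rfloor$ pairs of groups. By Lemma 3.3, a theory of polynomial size realizes exactly the profiles in which the counts of each pair add up to $\lfloor n/d\rfloor$. Such profiles are comparable only if they have the same counts in the paired groups. Each choice of these counts has a beaten profile, and so needs its own member of the cover. Hence $\kappa(s)=s^{\Theta(\log s)}$. □

**Definition 4.4 (Elimination)** *An* elimination *of $\Delta$ is an unprioritized default theory, possibly with new atoms, whose cautious consequences over the atoms of $\Delta$ are exactly the formulae $\phi$ over those atoms with $\Delta\models^\succ\phi$.*

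We measure the cost of a criterion by two functions.

- $\tau(s)$ is the least positive bound such that every theory of size at most $s$ has an elimination within that size.
- $\sigma(s)$ is the least positive bound such that, for each input length up to $s$, a $\Sigma_2^p$-oracle circuit within that size decides $\models^\succ$.

Write $f\lesssim g$ if $f(s)\le(s\cdot g(s^d))^d$ for some constant $d$ and all large $s$. The functions are *polynomially related* if also $g\lesssim f$.

### 4.1 Summary

Table 1 lists the results of this section. The upper bounds are unconditional.

| growth of $\kappa$ | testing $\models^\succ$ | size of eliminations | reference |
|---|---|---|---|
| polynomial | in $\mathrm{ZPP}^{\Sigma_2^p}$ | polynomial | T4.5, T4.6 |
| at least $2^{s^\varepsilon}$ for all large $s$ | $\Pi_3^p$-complete under nonuniform reductions | not polynomial, unless the hierarchy collapses | T4.10 |
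| arbitrary | oracle circuit size polynomially related to $\kappa$, assuming $\mathrm E_2$ | polynomially related to $\kappa$, assuming $\mathrm E_2$ | T4.11 |

Table 1: The cost of a criterion in terms of its cover numbers

### 4.2 Criteria with Small Covers

The procedure in Figure 1 builds a cover from random samples, in the manner of Clarkson (1995) and Bshouty et al. (1996). The sets $S$ and $X$ are never listed. They are accessed through the oracle.

```
PROCEDURE cover(Δ)
  C := ∅;  c := 1;
  WHILE the set X = N(S) \ N(C) is nonempty DO
    draw 16n(cn + 1) independent samples from X;
    IF some a₁, ..., a_c ∈ S together beat all the samples
      THEN C := C ∪ {a₁, ..., a_c}
      ELSE c := 2c
  END;
  RETURN C
END
```

Figure 1: A procedure for finding a cover

**Theorem 4.5** *For every criterion, a randomized machine with a $\Sigma_2^p$ oracle finds a cover of $\Delta$ and decides $\Delta\models^\succ\phi$, without error, in expected time polynomial in the input size and $\kappa(\Delta)$.*

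*Proof:* By Lemma 3.2, membership in $X$ and the condition of the *if*-statement are in $\Sigma_2^p$. When the procedure stops, $C$ is a cover. The preferred extensions are then those whose profiles no member of $C$ beats. One more query tells whether any of them omits $\phi$.

To draw a sample we use the method of Valiant and Vazirani (1986). Choose $j\in\{2,\dots,n+1\}$ and an affine map $h:\{0,1\}^n\to\{0,1\}^j$ at random. Return a member of $X\cap h^{-1}(0)$, or any member of $X$ if there is none. With probability at least $1/n$ we have $2^{j-2}\le|X|\le2^{j-1}$. In that case a given $x\in X$ is the only member of $X\cap h^{-1}(0)$ with probability at least
$$2^{-j}(1-|X|2^{-j})\ge\frac1{8|X|}.$$
So a sample falls in a given subset of size at least $|X|/2$ with probability at least $1/(16n)$.

Call an iteration *good* if every $c$-tuple of vectors that beats all the samples beats more than half of $X$. There are $2^{cn}$ tuples. Whatever happened earlier, an iteration therefore fails to be good with probability at most $2^{cn}e^{-(cn+1)}<1/2$.

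The value $c$ is doubled only when $c<\kappa(\Delta)\le2^n$. Hence it is doubled at most $n$ times, and $c<2\kappa(\Delta)$ throughout the loop. A good iteration that does not double $c$ more than halves $X$, which also happens at most $n$ times. So the number of iterations is dominated by a sum of $2n$ geometric variables with parameter $1/2$, and each of its moments is polynomial in $n$. The cost of iteration $t$ is polynomial in $t$, the input size and $\kappa(\Delta)$. □

**Theorem 4.6** *Given $\Delta$ and a cover $C$, an elimination of $\Delta$ can be constructed in polynomial time. Hence $\tau(s)\le(s\,\kappa(s))^{O(1)}$.*

*Proof:* Build a circuit of NOR gates, with inputs $p_1,\dots,p_n$ and output $o$, that tests whether some member of $C$ beats the input. Regard its inputs and gates as new atoms, and let $f$ be another new atom. Add the following defaults to the underlying theory:

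- $\alpha{:}\beta_1,\dots,\beta_m/p_j$ for each ranked default $\delta_j=\alpha{:}\beta_1,\dots,\beta_m/\gamma$;
- $\top{:}\neg u\wedge\neg v/g$ for each gate $g$ with inputs $u$ and $v$;
- $o{:}\neg f/f$.

The added defaults conclude only new atoms, so they do not affect which old formulae are derivable or consistent. Each extension of the new theory thus arises from an extension $E$ of the old theory by adding atoms. This is an instance of splitting (Turner, 1996). If $E$ is inconsistent, it is the only extension of both theories.

For consistent $E$, the first group adds the atoms that describe its profile. By induction over the circuit, the second group adds exactly the gates with value 1. The last default destroys the extension if $o$ is added, and otherwise has no effect. Because $C$ is a cover, exactly the preferred extensions survive. □

### 4.3 Criteria with Large Covers

Call $a\in R$ *essential* in $R\subseteq S$ if some member of $S$ is beaten by $a$ and by no other member of $R$. Removing an essential profile has an observable effect, so a reduction can use it as a switch.

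Every member of a smallest cover is essential in it. However, a reduction needs a set that it can describe, and a smallest cover need not have a short description. We first show that a random subset of the right density has many essential members. The following theorem then lets us replace it by a subset with a short description.

**Theorem 4.7 (Braverman, 2010)** *For every $d$ there is a constant $c$ with the following property. Consider a circuit of depth $d$ and size $M\geq2$, with AND and OR gates of unbounded fan-in and literals as inputs. Let $0<\eta\le1/2$ and $r\ge c(\log(M/\eta))^c$. Under every distribution in which any $r$ or fewer input bits are independent and uniform, the acceptance probability is within $\eta$ of that under the uniform distribution.*

**Lemma 4.8** *For every prioritized theory $\Delta$ with $n$ ranked defaults, there is a set $H\subseteq\{0,1\}^n$ such that $S\cap H$ has at least $(\kappa(\Delta)-1)/n-1$ essential members. The set $H$ is recognized by a Boolean circuit whose size is bounded by a fixed polynomial in $n$.*

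*Proof:* Let $R_p$ contain each member of $S$ independently with probability $p$, and define
$$f(p)=\sum_{a\in S}\Pr\bigl[N(\{a\})\not\subseteq N(R_p\setminus\{a\})\bigr].$$
The function $f$ is nonincreasing and at most $2^n$. The event for $a$ is independent of whether $a\in R_p$. Hence the expected number of essential members of $R_p$ is $pf(p)$.

Give the members of $S$ independent uniform labels from $[0,1]$. For each $b\in N(S)$, select the member with the least label among those that beat $b$. The selected members form a cover. If $a$ has label $p$, the members with smaller labels are distributed as $R_p\setminus\{a\}$. Furthermore, $a$ is selected exactly when it beats something that they do not. The expected size of this cover is therefore $\int_0^1f(p)\,dp$. Splitting the integral at the points $2^{-j}$ gives
$$\kappa(\Delta)\le\int_0^1f(p)\,dp\le1+\sum_{j=1}^n2^{-j}f(2^{-j}).$$
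Fix $j\in\{1,\dots,n\}$ with $2^{-j}f(2^{-j})\ge(\kappa(\Delta)-1)/n$.

Introduce bits $u_{a,l}$ for $a\in\{0,1\}^n$ and $1\le l\le j$. Let $H$ consist of those $a$ for which all $j$ bits are 1. If the bits are independent and uniform, then $S\cap H$ is distributed as $R_{2^{-j}}$. For fixed $a\in S$, the statement that $a$ is an essential member of $S\cap H$ is
$$\bigvee_{b\in N(\{a\})}\Bigl(\ \bigwedge_{l\le j}u_{a,l}\ \wedge\bigwedge_{\substack{a'\in S\setminus\{a\}\\ a'\succ b}}\ \bigvee_{l\le j}\neg u_{a',l}\Bigr).$$
This is a circuit of depth 3 and size $2^{O(n)}$. Apply Theorem 4.7 with $\eta=2^{-n}$. For some $r$ polynomial in $n$, using $r$-wise independent bits changes the probability of each such statement by at most $2^{-n}$. The expected number of essential members then drops by at most 1.

To obtain such bits, identify the pairs $(a,l)$ with distinct elements of $\mathrm{GF}(2^{2n})$. Choose a random polynomial of degree less than $r$ over this field, and let $u_{a,l}$ be the first bit of its value at $(a,l)$. Some polynomial attains at least the expected number of essential members. For that polynomial, membership in $H$ is decided by $j$ evaluations, and hence by a circuit of size polynomial in $n$. □

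The size of the circuit for $H$ does not depend on the cover number. This is what allows a small theory to contain exponentially many switches.

For a vector $z$ of truth values of given atoms, let $[z]$ be the corresponding conjunction of literals.

**Theorem 4.9** *Fix a criterion. Let $\Delta$ have size $s$, $n$ ranked defaults and priority information $\pi$, and suppose that $\kappa(\Delta)\ge2n4^k$, where $k\ge1$. For every $\Sigma_2$-formula $\psi(z)$ with $k$ free variables there is a normal prioritized theory $\Delta_\psi$, with the same $n$ and $\pi$, that has the following properties.*

1. *Every extension is consistent and decides the atoms $q,z_1,\dots,z_k$.*
2. *For every $z\in\{0,1\}^k$, some preferred extension contains $q\wedge[z]$ if and only if $\psi(z)$ is false.*

*A fixed polynomial-time algorithm computes $\Delta_\psi$ from $\psi$ and an advice string of length polynomial in $s$. The advice depends only on $\Delta$ and $k$.*

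*Proof:* Throughout the proof, $S$ and $N$ refer to $\Delta$. Let $R=S\cap H$ be given by Lemma 4.8. It has at least $2\cdot4^k-2\ge4^k+2$ essential members. Fix $a^0\in R$, and let $P$ be the set of essential members other than $a^0$. Then $|P|>4^k$.

There is an affine map $g:\{0,1\}^n\to\{0,1\}^k$ with $g(P)=\{0,1\}^k$. Indeed, for a random affine map, the number of preimages in $P$ of a given $z$ has mean $\mu=|P|2^{-k}>2^k$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability less than $2^{-k}$. A union bound over $z$ gives the claim.

The advice consists of $\Delta$, the circuit for $H$, the vector $a^0$ and the map $g$. Define
$$A=\{a^0\}\cup\{a\in R\mid\psi(g(a))\},\qquad B=N(R).$$
Let $\chi(a,q,z)$ hold in the following two cases:

- $q=0$ and $a\in A$;
- $q=1$, $a\in S$, and some $e\in R$ satisfies $e\succ a$ and $g(e)=z$.

The predicates $\psi$ and "$\in S$" occur only positively, so $\chi$ is a $\Sigma_2^p$ predicate by Lemma 3.2. One of its solutions is $(a^0,0,0^k)$. Let $\Delta_\psi$ be the normal theory given by Lemma 3.3, with priority information $\pi$. It has Property 1, and its set of profiles is $A\cup B$. It remains to prove Property 2.

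($\Rightarrow$) Suppose that a preferred extension with profile $b$ contains $q\wedge[z]$. Then some $e\in R$ has $e\succ b$ and $g(e)=z$. If $\psi(z)$ were true, $e$ would be in $A$ and the extension would not be preferred. Hence $\psi(z)$ is false.

($\Leftarrow$) Suppose that $\psi(z)$ is false. Choose $e\in P$ with $g(e)=z$. Then $A\subseteq R\setminus\{e\}$. Because $e$ is essential, some $b\in B$ is beaten by no member of $R$ other than $e$. Let $b^*$ be a maximal element of $B$ with $b^*=b$ or $b^*\succ b$.

By transitivity, a member of $R$ that beats $b^*$ also beats $b$, and so equals $e$. Hence no member of $A$ beats $b^*$. By maximality, no member of $B$ does. Finally, $b^*\in N(R)$ is beaten by some member of $R$, which must be $e$. So $\chi(b^*,1,z)$ holds, and a corresponding extension is preferred and contains $q\wedge[z]$. □

### 4.4 Complexity in the General Case

We first state what follows without Hypothesis $\mathrm E_2$.

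**Theorem 4.10** *Every criterion falls under exactly one of the following cases.*

1. *For every $\varepsilon>0$, $\kappa(s)\le2^{s^\varepsilon}$ for all large $s$. Then for every $\varepsilon>0$, inputs of size $s$ are decided in expected time $O(2^{s^\varepsilon})$ with a $\Sigma_2^p$ oracle, and $\tau(s)=O(2^{s^\varepsilon})$.*
2. *For some $\varepsilon>0$, $\kappa(s)\ge2^{s^\varepsilon}$ for infinitely many $s$. Then every problem in $\Pi_3^p$ has a nonuniform reduction to $\models^\succ$ that is correct on infinitely many input lengths.*

*If the inequality in Case 2 holds for all large $s$, then testing $\models^\succ$ is $\Pi_3^p$-complete under nonuniform reductions, even for normal theories and literal queries. In that case, unless the polynomial hierarchy collapses, the problem is not in $\Sigma_3^p$ and $\tau$ is not polynomially bounded.*

*Proof:* The two growth conditions are complementary. Case 1 follows from Theorems 4.5 and 4.6.

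For Case 2, take a problem in $\Pi_3^p$. Its inputs of length $\ell$ translate to sentences $\forall z\,\psi(z)$, where $\psi$ is a $\Sigma_2$-formula and $z$ has $k(\ell)$ variables for a polynomial $k$. Choose a constant $d$ such that
$$2s4^{k(\ell)}\le2^{s^\varepsilon}\quad\text{whenever $\ell$ is large and $\ell^d\le s<(\ell+1)^d$.}$$
Suppose that this range contains an $s$ with $\kappa(s)\ge2^{s^\varepsilon}$. Since $n\le s$, Theorem 4.9 applies with advice of length polynomial in $\ell$. By Properties 1 and 2, $\forall z\,\psi(z)$ is true exactly when $\Delta_\psi\models^\succ\neg q$.

The supposition holds for infinitely many $\ell$. Under the stronger growth condition it holds for all large $\ell$, and the finitely many remaining inputs can be tabulated. This proves completeness. Membership in $\Sigma_3^p$ would then give $\Pi_3^p\subseteq\Sigma_3^p/\mathrm{poly}$.

Finally, assume the stronger growth condition and that $\tau$ is polynomially bounded. Let $\psi$ describe the members of length $k$ of a language in $\Sigma_2^p$. Then $\Delta_\psi$ has an elimination of size polynomial in $k$. A string $z$ belongs to the language exactly when $\neg(q\wedge[z])$ is a cautious consequence of this elimination. Hence $\Sigma_2^p\subseteq\Pi_2^p/\mathrm{poly}$. In both cases Yap's theorem gives a collapse. □

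Example 4.3 shows that cover numbers can grow at intermediate rates. The next theorem covers all rates.

**Theorem 4.11** *For every criterion, $\sigma(s)$ and $\tau(s)$ are at most $(s\,\kappa(s))^{O(1)}$. If Hypothesis $\mathrm E_2$ holds, then $\kappa$, $\sigma$ and $\tau$ are polynomially related.*

*Proof:* The bound on $\tau$ is Theorem 4.6. For $\sigma$, stop the machine of Theorem 4.5 at twice the bound on its expected running time, and repeat it $s+2$ times. By a union bound, some fixed choice of random bits succeeds on all inputs of length at most $s$. This gives the circuits.

Now let $\psi_k(v,x)$ and $\varepsilon$ be as in Hypothesis $\mathrm E_2$, with the lower bound holding for $k\ge k_0\geq1$. We show $\kappa\lesssim\sigma$ and $\kappa\lesssim\tau$. For sizes $s$ with $\kappa(s)<2s16^{k_0}$ there is nothing to prove. Otherwise let $k\ge k_0$ be the largest integer with $2s16^k\le\kappa(s)$. Because $\kappa(s)\le2^s$, we have $k\le s$.

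Apply Theorem 4.9 to a theory that attains $\kappa(s)$ and to $\psi_k$, which has $2k$ free variables. This gives a single theory $\Delta^*$ of size polynomial in $s$ such that, for all $v$,
$$\forall x\,\psi_k(v,x)\quad\text{if and only if}\quad\Delta^*\models^\succ\neg(q\wedge[v]).$$
The right-hand side can be evaluated by the circuits for $\models^\succ$. It can also be evaluated by one oracle query about a smallest elimination of $\Delta^*$, which is built into the circuit. So for $\rho=\sigma$ and for $\rho=\tau$, the left-hand side has an oracle circuit of size at most $(s\,\rho(s^d))^d$, where $d$ is a constant. By the hypothesis this size is at least $2^{\varepsilon k}$. Therefore
$$\kappa(s)<32s\cdot16^k\le32s\,\bigl(s\,\rho(s^d)\bigr)^{4d/\varepsilon}.\qquad\square$$

Suppose that some algorithm decides $\models^\succ$ with a $\Sigma_2^p$ oracle within a nondecreasing time bound $T$. It may be tailored to the criterion, and it may use advice and bounded-error randomness. Then $\sigma\lesssim T$. Under Hypothesis $\mathrm E_2$, the expected running time of the procedure in Figure 1 is therefore also $\lesssim T$. In this sense the procedure is optimal for every criterion.

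**Corollary 4.12** *Assume Hypothesis $\mathrm E_2$. For every criterion the following are equivalent.*

1. *Cover numbers are polynomially bounded.*
2. *Testing $\models^\succ$ is in $\mathrm{ZPP}^{\Sigma_2^p}$.*
3. *Testing $\models^\succ$ has $\Sigma_2^p$-oracle circuits of polynomial size.*
4. *Eliminations of polynomial size exist.*
5. *Eliminations can be computed in expected polynomial time with a $\Sigma_2^p$ oracle.*

*Proof:* Theorems 4.5 and 4.6 show that 1 implies 2 and 5. Fixing random bits shows that 2 implies 3, and 5 clearly implies 4. By Theorem 4.11, each of 3 and 4 implies 1. □

### 4.5 Complexity in Syntactically Restricted Cases

Call a theory *restricted* if its prerequisites, justifications and conclusions are conjunctions of literals, and $W$ is either a set of Horn clauses or a set of clauses with at most two literals. This includes all the classes tabulated by Rintanen (1998). In this subsection, inputs and eliminations are restricted theories, $\kappa$ is taken over restricted theories, and $\sigma$ refers to NP-oracle circuits.

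**Theorem 4.13** *Theorems 4.5, 4.6 and 4.9–4.11 and Corollary 4.12 hold for restricted theories with all levels of the polynomial hierarchy lowered by one, with $\Sigma_1$-formulae in place of $\Sigma_2$-formulae, and with $\mathrm E_1$ in place of $\mathrm E_2$.*

*Proof:* Default logic enters the proofs only through Lemmas 3.2 and 3.3, the construction in Theorem 4.6, and the upper bound for unprioritized cautious reasoning.

For restricted theories, a guessed extension is verified in polynomial time, and the omission of a formula is witnessed by a model. So the tests in Lemma 3.2 are in NP, and cautious reasoning is in co-NP.

In Lemma 3.3, let $\chi=\exists w\,F$. Introduce an atom $c$ for each clause of $F'$, and a default $l{:}c/c$ for each literal $l$ of that clause. Replace the prerequisite $F'$ by the conjunction of the clause atoms. The resulting theory is restricted and has the stated properties. The defaults added in Theorem 4.6 also keep a restricted theory restricted. The remaining arguments are unchanged. □

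The same proofs apply to preferential entailment in classical propositional logic (Shoham, 1987), when models are compared by their values on designated atoms. There the analogue of Lemma 3.3 is the formula $F$ itself, and an elimination adds the defining clauses of the comparison circuit and the negation of its output.

## 5. Prioritized Default Logics with Total Criteria

A criterion is *total* if each of its orders is a strict total order. Its cover numbers are at most one, so polynomially many oracle calls suffice. In this section we determine the exact complexity. Neither advice nor randomness is needed. We use three known results.

**Theorem 5.1 (Krentel, 1992)** *The following problem is $\Delta_3^p$-hard. Given a propositional formula $G$ such that $\exists y\forall x\,G(y,x)$ is true, and an index $\ell$, decide whether $y_\ell=1$ in the lexicographically greatest $y$ that satisfies $\forall x\,G(y,x)$.*

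Call $X\subseteq\{0,1\}^n$ *$m$-separable* if there are linear maps $h_1,\dots,h_m:\{0,1\}^n\to\{0,1\}^m$ such that, for every $x\in X$, some $h_i$ gives $x$ a value that it gives to no other member of $X$. Subsets of $m$-separable sets are $m$-separable.

**Theorem 5.2 (Sipser, 1983)** *Every set with at most $2^{m-1}$ members is $m$-separable, and every $m$-separable set has at most $m2^m$ members. For sets given by Boolean circuits and $m$ in unary, $m$-separability is in $\Sigma_2^p$.*

**Theorem 5.3 (Stockmeyer, 1985)** *The size of a set given by a Boolean circuit can be approximated within a factor $1+\eta$ by a deterministic machine with a $\Sigma_2^p$ oracle, in time polynomial in the size of the circuit and $1/\eta$.*

The next lemma finds a copy of the lexicographic order inside an arbitrary total criterion. We do not compute the points of the copy. It suffices to certify that a vector lies at or below such a point.

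**Lemma 5.4** *Fix a total criterion. For every $k\ge1$ one can compute a number $n$, polynomial in $k$, with the following property. For every $\pi$ there is a map $p:\{0,1\}^k\to\{0,1\}^n$ such that $p(y)\succ p(y')$ whenever $y$ is lexicographically greater than $y'$. The relation $p(y)\succeq a$, with inputs $\pi$, $y$ and $a$, is in $\Sigma_2^p$.*

*Proof:* Let $L$ be the least positive integer with $2^{L-1}>k^2L$. Put $n=(k+1)L$ and $m_j=jL$. For $1\le j\le k+1$,
$$\sum_{i<j}m_i2^{m_i}\le k^2L\,2^{(j-1)L}<2^{m_j-1}.\tag{1}$$

For the analysis, identify each vector with its position $0,\dots,2^n-1$ in the order, counted from the worst. For $1\le j\le k$, let $F_j(u)$ be the greatest $v$ such that the interval $\{x\mid u<x\le v\}$ is $m_j$-separable.

Separability passes to subsets. Hence $F_j$ is nondecreasing, and $v\le F_j(u)$ holds exactly when this interval is $m_j$-separable. Membership in the interval takes two comparisons, so the relation $v\le F_j(u)$ is in $\Sigma_2^p$. Theorem 5.2 also gives
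$$\min(u+2^{m_j-1},\,2^n-1)\le F_j(u)\le u+m_j2^{m_j}.\tag{2}$$

Write $y=y_k\cdots y_1$, with $y_k$ most significant. Define $p(y)$ by starting from $0$ and, for $j=k,\dots,1$, applying $F_j$ if $y_j=1$. By (1) with $j=k+1$, the upper bounds on all the steps add up to less than $2^{n-1}$. So in every step the minimum in (2) is its first argument.

Suppose that $y$ and $y'$ first differ at $j$, with $y_j=1$ and $y'_j=0$. Let $u$ be their common position before step $j$. By (1) and (2),
$$p(y')\le u+\sum_{i<j}m_i2^{m_i}<u+2^{m_j-1}\le p(y).$$

Because the $F_j$ are nondecreasing, $a\le p(y)$ holds exactly when there are vectors $u_k,\dots,u_0$ such that:

- $u_k$ is the least vector and $u_0=a$;
- $u_{j-1}\le F_j(u_j)$ whenever $y_j=1$;
- $u_{j-1}\le u_j$ whenever $y_j=0$.

Being the least vector is a co-NP condition, so the whole condition is in $\Sigma_2^p$. □

**Theorem 5.5** *For every total criterion, testing $\Delta\models^\succ\phi$ is $\Delta_3^p$-complete under polynomial-time many-one reductions. Hardness holds even if the priority information for $n$ ranked defaults is prescribed by an arbitrary function computable in time polynomial in $n$.*

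*Proof:* For hardness, take an instance of the problem in Theorem 5.1, with greatest solution $y^*$. Take $n$ and $p$ from Lemma 5.4, using the prescribed $\pi$. Apply Lemma 3.3 to the $\Sigma_2^p$ predicate
$$\chi(a,q)\ \equiv\ \exists y\,\bigl(\forall x\,G(y,x)\ \wedge\ p(y)\succeq a\ \wedge\ q=y_\ell\bigr).$$
The best profile is $p(y^*)$. Since $p$ is strictly increasing, $y^*$ is the only witness for this profile. Hence $q$ belongs to all preferred extensions exactly when $y^*_\ell=1$.

For membership, first test whether $S$ is empty, and accept if it is. Otherwise it suffices to find the best profile, after which one query decides the instance. We maintain an interval $X$ of the order that contains the best profile, starting with all vectors.

A pivot is chosen by fixing bits according to approximate averages, as in the algorithm of Hirsch and Volkovich (2025). For $v\in X$, let $w(v)$ be the number of pairs $(x,x')\in X^2$ with $x\preceq v\preceq x'$. The average of $w$ over $X$ is
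$$(|X|+1)(|X|+2)/6\ge|X|^2/6.$$
The average over the members of $X$ with a given prefix is a quotient of the sizes of two sets given by circuits. By Theorem 5.3 it can be estimated within a factor $2^{1/(2n)}$.

Fix the bits of $v$ one at a time, always choosing a nonempty branch with the largest estimate. Each choice loses a factor of at most $2^{1/n}$, so the result satisfies $w(v)\ge|X|^2/12$. Each side of $v$, with $v$ included, therefore contains at least $|X|/12$ vectors.

If a member of $S$ beats $v$, continue with the part of $X$ above $v$. Otherwise return $v$ if $v\in S$, and continue with the part below $v$ if not. The search ends after $O(n)$ rounds. □

## 6. Related Work on Prioritized Default Reasoning

The closest earlier result is Rintanen's (1998) $\Delta_3^p$-completeness theorem for lexicographic comparison with total priorities, which builds on Krentel (1992). Theorem 5.5 extends it to all total criteria, in a setting that allows unranked defaults. Our hardness proof uses such defaults and one non-normal default, whereas his needs neither. His logic for partial priorities quantifies over linear extensions of the priority relation. That logic and the two procedural ones are not defined by pairwise comparison, and we do not treat them.

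Many individual criteria have been classified for other base logics (Eiter & Gottlob, 1993; Cayrol et al., 1998; Van Nieuwenborgh & Vermeir, 2006). Sauerwald, Meier and Kontinen (2025) study preferential entailment with a succinctly represented order as part of the input. They prove membership in $\Pi_2^p$ and obtain $\Delta_2^p$-hardness from the lexicographic order. That setting measures the hardest order, while our lower bounds apply to each criterion separately. Arbitrary criteria also occur in practice: the system asprin (Brewka, Delgrande, Romero, & Schaub, 2015) lets its users program their own.

Delgrande and Schaub (2000) compile a procedural notion of priority into Reiter's logic. Proving limits on the size of translations by nonuniform complexity is a method of Gogic, Kautz, Papadimitriou and Selman (1995) and Cadoli, Donini, Liberatore and Schaerf (2000), who apply it to particular formalisms.

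Several ideas in the proofs come from other areas. The first half of Lemma 4.8 is a form of the sampling lemma of Gärtner and Welzl (2001). Papadimitriou, Schapira and Singer (2008) use advice to embed hard instances in an unknown exponentially large family, by means of the Sauer–Shelah lemma. In our setting a large family is not enough, because its members must be essential and the family must have a short description. Combining the sampling lemma with Braverman's theorem provides both. To our knowledge, this use of pseudorandomness and the resulting classification are new. Hirsch and Volkovich (2025) study finding the least element of an order given by a circuit, and we borrow their averaging method for the upper bound in Theorem 5.5.

## 7. Conclusions

We have analyzed the prioritized default logics obtained by comparing extensions with a polynomial-time strict partial order on their ranked defaults. Small covers give efficient reasoning with an oracle for Reiter's logic, as well as small translations into that logic. Exponentially growing covers give $\Pi_3^p$-completeness under nonuniform reductions. Under Hypothesis $\mathrm E_2$, the cover number determines both costs up to polynomials, so listing extensions that beat the others is essentially the best method for every criterion. Total criteria are all $\Delta_3^p$-complete.

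Three questions remain. All our lower bounds use unranked defaults, and we do not have a classification for theories in which every default must be ranked. The proof of Theorem 4.9 depends on transitive pairwise comparison, and we do not know whether it extends to other ways of selecting extensions. Finally, for criteria that have small covers but are not total, we have not determined how many of the oracle calls must be adaptive.
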